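# Uniform Superlinear Convergence of Nonsmooth Schur–Newton Methods for Discrete Cahn–Hilliard Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove global superlinear convergence of the untruncated nonsmooth Schur–Newton method for one time step of the anisotropic Cahn–Hilliard equation with logarithmic or obstacle potential. With a suitable line search and increasingly accurate linear solves, the error after $\nu$ iterations is at most $K(\ln\nu)^{-c\nu}$. The constants are independent of the mesh size and of the temperature in a bounded range that includes zero. They depend on the time step, the remaining model parameters, and bounds for the data and the initial iterate. We assume linear finite elements on sufficiently fine shape-regular meshes in at most three dimensions, a strongly convex gradient energy that is smooth away from the origin, and a mean concentration bounded away from the pure phases. Neither strict complementarity nor a discrete maximum principle is needed.

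## 1. Introduction

This paper concerns the speed of Newton-type methods for set-valued saddle point problems

$$u^*\in\mathbb R^n,\ w^*\in\mathbb R^m:\qquad \begin{pmatrix}F&B^T\\ B&-C\end{pmatrix}\begin{pmatrix}u^*\\ w^*\end{pmatrix}\ni\begin{pmatrix}f\\ g\end{pmatrix},\qquad F=\partial J. \tag{1}$$

The main example is a semi-implicit time step of the Cahn–Hilliard equation. There $-B$ is a mass matrix, $C$ is a singular stiffness matrix, and $J$ discretizes

$$\int_\Omega\gamma(\nabla v)^2\,dx+\Big(\int_\Omega v\,dx\Big)^2+\int_\Omega\Phi_\theta(v)\,dx .$$

The function $\gamma$ describes the anisotropy. The potential is

$$\Phi_\theta(s)=\tfrac\theta2\big((1+s)\ln(1+s)+(1-s)\ln(1-s)\big)$$

on $[-1,1]$ and $+\infty$ elsewhere. At temperature $\theta=0$ it is the obstacle potential.

The nonsmooth Schur–Newton method eliminates $u$ and applies a damped Newton iteration to the remaining equation. It is due to Gräser and Kornhuber [6] for quadratic obstacle problems. Gräser [5] extended it to nonquadratic energies and general separable potentials, and proved global convergence without a rate [5, Corollary 6.1]. The linear and local superlinear rates in [5, Corollary 6.2, Proposition 6.1] require a $C^2$ smooth part, bounded second derivatives of the potential, and everywhere regular linearizations. These conditions fail for nonquadratic $\gamma^2$, for $\theta>0$, and for $\theta=0$, respectively. Mesh independence and robustness as $\theta\to0$ have been reported from computations [5, 7].

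On a fixed mesh, local superlinear convergence is the subject of semismooth Newton theory [12]. Such results do not exclude iteration counts that grow under refinement [11]. The mesh independence theorem of Hintermüller and Ulbrich [9] gives local linear rates when the nonsmoothness is a superposition operator. Christof and G. Wachsmuth [3, 4] proved Newton differentiability of solution maps of obstacle problems in function space. They rely on pointwise convexity properties of these maps and do not give bounds that are uniform over discretizations. The globalized Hilbert space methods in [1, 14] are asymptotically superlinear under semismoothness assumptions, and [1] also gives global sublinear and linear rates. For the logarithmic potential, Zhu, Wu, and Chen [15] recently obtained a mesh-independent linear rate for a primal–dual method, assuming small time steps and uniform separation from $\pm1$.

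We show that, for the finite element problems of Section 2 and the line search of Section 4, the Schur–Newton method with exact linear solves has the following property:

*For every $q\in(0,1)$, all iterations except at most $\exp(Kq^{-\kappa})$ reduce the error by the factor $q$.*

The constants $K,\kappa$ are independent of the mesh size and of $\theta$ in a bounded range. This gives the global error bound $K(\ln\nu)^{-c\nu}$. Theorem 6.1 contains the precise statement and allows inexact linear solves. Our problem class is narrower than the algebraic class of [5], but contains its motivating application. We are not aware of an earlier superlinear bound for these problems that is uniform in the mesh size.

The proof does not use a uniform modulus of semismoothness, since none exists (Example 5.1). We instead count the scales on which the linearization of $F^{-1}$ is inaccurate. Counting bad scales by orthogonality is an idea from quantitative differentiation, see [2] and [13, Section 3]. Our comparison functions use the lattice truncation behind the polyhedricity results of Mignot [10] and Haraux [8]. As in [3], convexity lets us control tangents by secants. We apply it only to the scalar graph of $\partial\Phi$ and use Caccioppoli-type estimates in place of a comparison principle.

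Section 2 states the assumptions. Sections 3 and 4 establish uniform bounds for the dual problem and a global linear rate. Section 5 estimates the linearization error, and Section 6 deduces superlinear convergence.

## 2. Problem Formulation

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded, connected, polyhedral Lipschitz domain, and fix $L\ge2$. We consider conforming simplicial meshes whose elements have diameter at most $L$ times their inradius. A vector $v\in\mathbb R^n$ is identified with the continuous piecewise linear function with nodal values $v_i$. **Products and other nonlinear expressions of such functions are formed nodewise.** The integral of the $i$-th basis function is $\omega_i$, and $\bar v$ is the mean of $v$.

We write $\|\cdot\|$ and $\|\cdot\|_0$ for the $H^1$ and $L^2$ norms. Their dual norms with respect to the Euclidean pairing are $\|\cdot\|_*$ and $\|\cdot\|_{0,*}$. For a symmetric positive definite (s.p.d.) matrix $M$ we set $\|w\|_M^2=\langle Mw,w\rangle$. We assume that $J=J_0+\varphi$ and that the following conditions hold.

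**(A1)** $J_0(v)=\int_\Omega W(\nabla v)\,dx+\frac12b(v,v)$. The function $W$ is positively 2-homogeneous and $C^2$ on $\mathbb R^d\setminus\{0\}$. Its Hessian satisfies $L^{-1}I\le\nabla^2W\le LI$ and is $L$-Lipschitz on the unit sphere. The bilinear form $b$ is symmetric, with $0\le b(v,v)\le L\|v\|_0^2$ and $b(1,1)\ge L^{-1}$.

**(A2)** $\varphi(v)=\sum_i\omega_i\Phi(v_i)$. The function $\Phi$ is convex, finite and continuous on $[-1,1]$, infinite elsewhere, and $C^2$ on $(-1,1)$, with $\Phi(0)=\Phi'(0)=0$. Moreover, $\Phi''$ is nonincreasing on $(-1,0]$, nondecreasing on $[0,1)$, and $L$-Lipschitz on $[-\frac34,\frac34]$, and $(1-s^2)^2\Phi''(s)\le L$.

**(A3)** $C$ is symmetric, and one of the following holds.

- (a) $M:=C$ is positive definite and $\|B^Tw\|_{0,*}\le L\|w\|_M$ for all $w$.
- (b) $m=n$, $\|\cdot\|_M=\|\cdot\|$, and $-B$ is the consistent or lumped mass matrix. Furthermore,
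$$L^{-1}\|\nabla w\|_0^2\le\langle Cw,w\rangle\le L\|\nabla w\|_0^2\quad\forall w,\qquad |\langle g,1\rangle|\le(1-L^{-1})|\Omega|,$$
and the mesh size is at most the number $\delta_0(\Omega,L)>0$ fixed in the proof of Proposition 3.1.

**(A4)** The data and the initial iterate satisfy $\|f\|_{0,*},\ \|g\|_{M^{-1}},\ \|w^0\|_M\le L$.

Assumption (A2) holds for all $\Phi_\theta$ with $0\le\theta\le L/8$. Case (b) is the Cahn–Hilliard problem, with $W=\gamma^2$. Case (a) includes control problems with $H^1$ regularization and box constraints.

Throughout, $K,c>0$ denote constants that depend only on $\Omega$ and $L$, unless stated otherwise. We write $a\lesssim a'$ for $a\le Ka'$, and $\approx$ for bounds in both directions.

For an element $T$, let $v_T=\max_T|v|$ and $\operatorname{osc}_Tv=\max_Tv-\min_Tv$. Scaling gives

$$\operatorname{osc}_Tv\approx\operatorname{diam}(T)\,\big|\nabla v|_T\big|,\qquad \|v\|_{L^r}^r\approx\sum_i\omega_i|v_i|^r\quad(r=2,4). \tag{2}$$

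Hence $|v|\le|v'|$ implies $\|v\|_0\lesssim\|v'\|_0$. Also, the gradient of a nodewise Lipschitz function of finitely many finite element functions is bounded on each element by a multiple of their gradients. In particular, $v^\pm=\max\{\pm v,0\}$ satisfies $\|v^\pm\|\lesssim\|v\|$.

By (A1) and Poincaré's inequality, $\nabla J_0$ is uniformly Lipschitz continuous and strongly monotone in $H^1$. Thus $F^{-1}$ is single-valued on $\mathbb R^n$, with

$$F^{-1}(0)=0,\qquad \|F^{-1}(y)-F^{-1}(y')\|\lesssim\|y-y'\|_*. \tag{3}$$

## 3. Dual Problem

Let $J^*$ be the convex conjugate of $J$ and $u(w)=F^{-1}(f-B^Tw)$. Set

$$h(w)=J^*(f-B^Tw)+\tfrac12\langle Cw,w\rangle+\langle g,w\rangle,\qquad H(w)=-Bu(w)+Cw+g.$$

By [5, Section 3], $h$ is convex with $\nabla h=H$, and $(u^*,w^*)$ solves (1) if and only if $w^*$ minimizes $h$ and $u^*=u(w^*)$.

We use the linearization of [5, Section 5]. Let $\nabla^2W(0)$ denote any symmetric matrix between $L^{-1}I$ and $LI$, and define

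$$\langle\partial^2J_0(u)v,p\rangle=\int_\Omega\nabla^2W(\nabla u)\nabla v\cdot\nabla p\,dx+b(v,p),\qquad V(u)=\{v: v_i=0\text{ if }|u_i|=1\}.$$

Let $D(u)$ be the diagonal matrix with entries $\omega_i\Phi''(u_i)$ for $|u_i|<1$ and zero otherwise. Define $G(u)e\in V(u)$ by

$$\big\langle(\partial^2J_0(u)+D(u))G(u)e,\,p\big\rangle=\langle e,p\rangle\qquad\forall p\in V(u). \tag{4}$$

The linearization of $H$ is $S(w)=BG(u(w))B^T+C$.

Both cases of (A3) give $\|B^Tw\|_{0,*}\lesssim\|w\|_M$, and by duality $\|Bv\|_{M^{-1}}\lesssim\|v\|_0$. Therefore

$$\|H(w)-H(w')\|_{M^{-1}}\lesssim\|w-w'\|_M,\qquad C\le S(w)\le KM. \tag{5}$$

In case (b) we call $w$ *balanced* if $|\langle H(w),1\rangle|\le|\Omega|/(2L)$. In case (a) we call every $w$ balanced.

**Proposition 3.1.** *The functional $h$ has a unique minimizer $w^*$. Every $w$ in $\mathcal L=\{h\le h(w^0)\}$ satisfies*

$$\|w\|_M\lesssim1,\qquad \|w-w^*\|_M^2\approx h(w)-h(w^*)\lesssim\|H(w)\|_{M^{-1}}^2 .$$

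*If $w\in\mathcal L$ is balanced, then $S(w)\ge cM$.*

*Proof.* We have $h(w^0)\lesssim1$, because $J\ge0$ and $|v|\le1$ on its domain. In case (a), the assertions follow from $J^*\ge0$, (5), and strong convexity of $h$. We turn to case (b).

Inserting the constants $\pm(1-\frac1{2L})$ into the supremum that defines $J^*$ gives

$$h(w)\ge\frac1{2L}\Big|\int_\Omega w\Big|+c\|\nabla w\|_0^2-K.$$

So a minimizer $w^*$ exists, and $\|w\|+\|u(w)\|\lesssim1$ on $\mathcal L$.

Let $w\in\mathcal L$ be balanced, $u=u(w)$, and $p=1-u^2\in V(u)$. Since $\langle H(w),1\rangle=\int u+\langle g,1\rangle$, we have $|\bar u|\le1-\frac1{2L}$. We claim that $\int p\ge c$ if $\delta_0$ is small enough. Otherwise there is a sequence of such functions $u$, bounded in $H^1$, for which the mesh size and $\int p$ tend to zero. On each element, $p$ differs from the pointwise function $1-u^2$ by at most $2\operatorname{osc}_Tu$. A subsequence therefore converges in $L^2$ to an $H^1$ function with values in $\{\pm1\}$. This limit is constant, contradicting the bound on $\bar u$.

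Splitting $v=\bar v+(v-\bar v)$ now gives

$$\|v\|\lesssim|\langle B^Tv,p\rangle|+\|\nabla v\|_0\qquad\forall v. \tag{6}$$

By (A2), $\langle(\partial^2J_0(u)+D(u))p,p\rangle\lesssim1$. The Cauchy–Schwarz inequality in (4) yields $\langle e,p\rangle^2\lesssim\langle G(u)e,e\rangle$ for all $e$. With (6), this proves $S(w)\ge cM$.

The minimizer $w^*$ is balanced, so we may take $p=1-(u^*)^2$. For $|s|\le\frac14$ we have $1-(u^*+sp)^2\ge p/4$. With $y^*=f-B^Tw^*$, Taylor's formula and (A2) give

$$J(u^*+sp)-J(u^*)-s\langle y^*,p\rangle\lesssim s^2 .$$

For $w\in\mathcal L$, $v=w-w^*$, and $e=-B^Tv$, it follows that

$$\begin{aligned}h(w)-h(w^*)&=J^*(y^*+e)-J^*(y^*)-\langle e,u^*\rangle+\tfrac12\langle Cv,v\rangle\\&\ge s\langle e,p\rangle-Ks^2+c\|\nabla v\|_0^2 .\end{aligned}$$

Since $|\langle e,p\rangle|\lesssim1$, we may choose $s$ as a small fixed multiple of $\langle e,p\rangle$. Then (6) gives $h(w)-h(w^*)\gtrsim\|v\|^2$, which also proves uniqueness. The remaining bounds follow from (5) and $h(w)-h(w^*)\le\langle H(w),v\rangle$. □

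## 4. Descent Methods with Uniform Rates

Given $w^\nu$, let $S_\nu=S(w^\nu)$ if this matrix is regular. Otherwise let $S_\nu$ be any s.p.d. matrix between $S(w^\nu)$ and $S(w^\nu)+LM$. The regularization in [5] is of this form when suitably scaled. We compute a direction $d^\nu$ with

$$\|d^\nu+S_\nu^{-1}H(w^\nu)\|_{S_\nu}\le\eta_\nu\|H(w^\nu)\|_{S_\nu^{-1}},\qquad 0\le\eta_\nu\le\tfrac12, \tag{7}$$

and accept any new iterate that satisfies

$$h(w^{\nu+1})\le\min\Big\{h(w^\nu+d^\nu),\ h(w^\nu)-c_S\frac{\langle H(w^\nu),d^\nu\rangle^2}{\|d^\nu\|_M^2}\Big\}. \tag{8}$$

Here $c_S>0$ is fixed, and constants in statements about the iteration may depend on it. If $H(w^\nu)=0$, the sequence stays at $w^\nu$.

By (5), exact line search satisfies (8) with $c_S$ depending only on $\Omega$ and $L$. The second bound in (8) is the efficiency condition of [5, Definition 4.2]. Any efficient rule also meets the first bound if one keeps the better of the damped step and the full step. A further correction that does not increase $h$ is allowed.

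**Theorem 4.1.** *Under (A1)–(A4), (7), and (8), the errors $E_\nu=h(w^\nu)-h(w^*)$ satisfy $E_{\nu+1}\le(1-c)E_\nu$ for all $\nu$.*

*Proof.* All iterates lie in $\mathcal L$. Write $H=H(w^\nu)\ne0$, $v=d^\nu$, and $\sigma=\|H\|_{S_\nu^{-1}}$. From (5) and (7),

$$\|H\|_{M^{-1}}\lesssim\min\{1,\sigma\},\qquad \tfrac12\sigma^2\le-\langle H,v\rangle\le\tfrac32\sigma^2,\qquad \|v\|_{S_\nu}\le\tfrac32\sigma .$$

If $w^\nu$ is balanced, then $\|v\|_M\lesssim\sigma$. Otherwise $S_\nu\ge C$ gives $\|\nabla v\|_0\lesssim\sigma$, and

$$|\bar v|\lesssim|\langle H,\bar v\rangle|\le|\langle H,v\rangle|+|\langle H,v-\bar v\rangle|\lesssim\sigma^2 .$$

In both cases $|\langle H,v\rangle|/\|v\|_M\gtrsim\sigma/(1+\sigma)\gtrsim\|H\|_{M^{-1}}$. Now apply (8) and Proposition 3.1. □

## 5. Linearization Error of $F^{-1}$

In this section only (A1) and (A2) are used. Fix $y^*$ with $\|y^*\|_{0,*}\le R$. Constants may also depend on $R$. Consider a finite or infinite sequence of scales $t_k$ and directions $e_k$ with

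$$0<t_k\le1,\qquad t_{k+1}\le t_k/2,\qquad \|e_k\|_{0,*}\le1. \tag{9}$$

Let $u^*=F^{-1}(y^*)$ and $u_k=F^{-1}(y^*+t_ke_k)$. We will compare the difference quotient $x_k=(u_k-u^*)/t_k$ with $G(u_k)e_k$.

### 5.1. Difference Quotients

With $\xi^*=y^*-\nabla J_0(u^*)\in\partial\varphi(u^*)$, define

$$A_t(v)=\frac{\nabla J_0(u^*+tv)-\nabla J_0(u^*)}t,\qquad \psi_t(v)=\frac{\varphi(u^*+tv)-\varphi(u^*)-t\langle\xi^*,v\rangle}{t^2}.$$

The operators $A_t$ are uniformly Lipschitz continuous and strongly monotone. There are $\xi_k\in\partial\varphi(u_k)$ such that

$$A_{t_k}(x_k)+\mu_k=e_k,\qquad \mu_k=(\xi_k-\xi^*)/t_k\in\partial\psi_{t_k}(x_k). \tag{10}$$

Monotonicity of $\partial\Phi$ gives $\mu_{k,i}x_{k,i}\ge0$ at every node. Moreover,

$$\|x_k\|+\|\mu_k\|_*\lesssim1,\qquad 0\le\psi_{t_k}(x_k)\le\langle\mu_k,x_k\rangle\lesssim1. \tag{11}$$

The first two lemmas describe the dependence of $A_t$ and $\psi_t$ on $t$. For $z_0,z\in\mathbb R^d$ put

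$$a_t(z)=\frac{\nabla W(z_0+tz)-\nabla W(z_0)}t,\qquad \vartheta_t(z)=\min\Big\{\frac{t|z|^2}{|z_0|},\frac{|z_0|}t\Big\},$$

with $\vartheta_t=0$ if $z_0=0$. We will always use these functions elementwise with $z_0=\nabla u^*$.

**Lemma 5.1.** *For $0<s<t$,*

$$|a_t(z)-\nabla^2W(z_0+tz)z|\lesssim\vartheta_t(z),\qquad |a_t(z)-a_s(z)|\lesssim\int_s^t\vartheta_r(z)\frac{dr}r .$$

*Furthermore, $\vartheta_t$ is 2-Lipschitz, and*

$$\vartheta_t(z)\lesssim\int_{t/2}^t\vartheta_r(z)\frac{dr}r,\qquad \int_0^\infty\vartheta_r(z)\frac{dr}r\le2|z| .$$

*Proof.* If $t|z|\le|z_0|/2$, the first bound follows because $\nabla^2W$ is 0-homogeneous and Lipschitz on the sphere. Otherwise Euler's identity shows that its left side equals

$$t^{-1}|\nabla^2W(z_0+tz)z_0-\nabla W(z_0)|\lesssim|z_0|/t\le4\vartheta_t(z).$$

The second bound follows from $t\,\partial_ta_t(z)=\nabla^2W(z_0+tz)z-a_t(z)$, which holds for almost every $t$. The properties of $\vartheta_t$ follow directly from its definition. □

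**Lemma 5.2.** *There is a splitting $\psi_t=\psi_t^\uparrow+\psi_t^\downarrow$ such that, for every $v$, $\psi_t^\uparrow(v)$ is nondecreasing and $\psi_t^\downarrow(v)$ is nonincreasing in $t$. Both parts are sums of nonnegative convex functions of single nodal values that vanish at zero.*

*Proof.* Fix a node, let $s_0=u_i^*$, and put $\Psi(s)=\Phi(s_0+s)-\Phi(s_0)-s\xi_i^*/\omega_i$. By symmetry it suffices to treat $s\ge0$. We must split $\Psi$ into convex nondecreasing functions that vanish at zero, with $\Psi^\uparrow(s)/s^2$ nondecreasing and $\Psi^\downarrow(s)/s^2$ nonincreasing.

If $s_0=1$, take $\Psi^\downarrow=0$. Otherwise let $g_1(r)=\Phi''(\min\{s_0+r,0\})$ and $g_2(r)=\Phi''(s_0+r)-g_1(r)$. By (A2), both are nonnegative, $g_1$ is nonincreasing, and $g_2$ is nondecreasing. Take

$$\Psi^\downarrow(s)=\Psi'(0+)s+\int_0^s(s-r)g_1(r)\,dr,\qquad \Psi^\uparrow(s)=\int_0^s(s-r)g_2(r)\,dr,$$

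with $\Psi^\uparrow(s)=\infty$ for $s>1-s_0$. The assertions follow from $0\le\Psi'(0+)<\infty$ and the substitution $r\mapsto sr$. □

The next lemma shows that $x_k$ carries little energy where it is dominated by a function of small $H^1$ norm. We use the convention $0/0=1$.

**Lemma 5.3.** *There is $\alpha=\alpha(\Omega,L)\in(0,1]$ such that $x=x_k$ and $\mu=\mu_k$ satisfy*

$$\sum_T\frac{Q_T}{Q_T+x_T}\|\nabla x\|_{L^2(T)}^2+\sum_i\frac{Q_i}{Q_i+|x_i|}\mu_ix_i\lesssim\sigma^\alpha+\frac{\|Q\|}\sigma$$

*for all finite element functions $Q\ge0$ and all $\sigma\in(0,1]$.*

*Proof.* Put $N=Q+\sigma|x|$ and $P=Q+|x|$. Define

$$\pi_i=(N_i/P_i)^\alpha,\qquad \pi(T)=(N_T/P_T)^\alpha,\qquad v_i=\pi_ix_i .$$

These weights are at most one and dominate the weights in the assertion. At a vertex of $T$ with $x_i\ne0$, Bernoulli's inequality gives

$$1-\alpha\frac{N_T-N_i}{N_i}\le\Big(\frac{N_i}{N_T}\Big)^\alpha\le\frac{\pi_i}{\pi(T)}\le\Big(\frac{P_T}{P_i}\Big)^\alpha\le1+\alpha\frac{P_T-P_i}{P_i}.$$

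Since $|x_i|\le\min\{P_i,N_i/\sigma\}$, every vertex of $T$ satisfies

$$|v_i-\pi(T)x_i|\le\alpha\,\pi(T)\big(\operatorname{osc}_Tx+\sigma^{-1}\operatorname{osc}_TQ\big).$$

By (2) and (A1), we obtain on $T$

$$a_{t_k}(\nabla x)\cdot\nabla v\ge(L^{-1}-K\alpha)\,\pi(T)|\nabla x|^2-K\sigma^{-1}|\nabla x||\nabla Q|,$$

with $K$ independent of $\alpha$. Fix $\alpha$ with $K\alpha\le1/(2L)$ and test (10) with $v$. The left side of the assertion is then $\lesssim\|v\|_0+\|Q\|/\sigma$.

If $Q_i\le\sigma|x_i|$, then $\pi_i\le2\sigma^\alpha$ or $x_i=0$. Otherwise $|x_i|\le Q_i/\sigma$. Hence $|v|\le2\sigma^\alpha|x|+Q/\sigma$, which completes the proof. □

Finally, we need to localize test functions according to the values of solutions.

**Lemma 5.4.** *Let $\chi:\mathbb R^3\to[0,1]$ have Lipschitz constant $\lesssim1$. Then $\|\chi(u^*,u_j,u_k)\,p\|\lesssim\|p\|$ for all $j,k$ and all $p\in\mathbb R^n$.*

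*Proof.* Each $u\in\{u^*,u_j,u_k\}$ satisfies $\nabla J_0(u)+\xi=y$, where $\|y\|_{0,*}\le R+1$, $|u|\le1$, and $\xi_iu_i\ge0$. Test this equation with $v=up^2$. At the vertices of $T$ we have $|v_i-p_T^2u_i|\le2p_T\operatorname{osc}_Tp$, so $|\nabla v-p_T^2\nabla u|\lesssim p_T|\nabla p|$. Also, $\|v\|_0\lesssim\|p\|_{L^4}^2\lesssim\|p\|^2$.

Thus $Z=\sum_Tp_T^2\|\nabla u\|_{L^2(T)}^2$ satisfies $Z\lesssim Z^{1/2}\|p\|+\|p\|^2$, and so $Z\lesssim\|p\|^2$. The claim follows from (2) and $\operatorname{osc}_T(\chi p)\le\operatorname{osc}_Tp+p_T\operatorname{osc}_T\chi$. □

### 5.2. Selection of Scales

**Proposition 5.1.** *Let $0<\varepsilon\le2^{-16}$. Every sequence (9) with at least $\exp(K\varepsilon^{-9})$ terms contains indices $l<j<k$ such that $t_k\le\varepsilon t_j$, $t_j\le\varepsilon t_l$, and*

$$\|x_k-x_j\|+\|x_k-x_l\|+\|\mu_k-\mu_j\|_*+\|A_{t_k}(x_k)-\partial^2J_0(u_k)x_k\|_*\lesssim\varepsilon. \tag{12}$$

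*Proof. Step 1: thinning.* Keeping every $\lceil\log_2(1/\varepsilon)\rceil$-th term makes the ratio of consecutive scales at most $\varepsilon$.

Each $e_k$ is represented by a function in the unit ball of $L^2(\Omega)$. By Weyl's law, projection onto the first $O(\varepsilon^{-2d})$ Neumann eigenfunctions approximates this ball to accuracy $\varepsilon^2/4$ in $H^1(\Omega)'$. Hence the ball is covered by $\exp(K\varepsilon^{-7})$ sets of diameter at most $\varepsilon^2$ in that space.

By (11) and the pigeonhole principle, we may pass to a subsequence on which $e_k$ varies by at most $\varepsilon^2$ in $\|\cdot\|_*$, and on which $\psi^\uparrow_{t_k}(x_k)$ and $\psi^\downarrow_{t_k}(x_k)$ each vary by at most $\varepsilon^2$. If the constant in the statement is large enough, we can retain exactly $r^{r^2+1}$ terms, where $r=\lceil\varepsilon^{-4}\rceil$.

*Step 2: block averages.* Divide the subsequence into $r$ consecutive blocks of equal length, divide these in the same way, and continue for $r^2$ levels. On each block, average the pairs $(x_k^+,x_k^-)\in H^1\times H^1$. The mean squared norm of the averages on a level is $\lesssim1$. By orthogonality, its increase from one level to the next is the mean squared distance between the averages of children and parents. One of these $r^2$ increments is $\lesssim r^{-2}$.

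Hence some block has averages $X^\pm$ and children $\mathcal B_1,\dots,\mathcal B_r$, each of length at least $r$, whose averages satisfy

$$\|X_s^\pm-X^\pm\|\lesssim r^{-1/2}\le\varepsilon^2,\qquad s=1,\dots,r. \tag{13}$$

Put $X=X^+-X^-$. The intervals $I_s=(\frac12\min_{\mathcal B_s}t_k,\ \max_{\mathcal B_s}t_k]$ are disjoint, so Lemma 5.1 gives

$$\sum_s\Big\|\int_{I_s}\vartheta_t(\nabla X)\frac{dt}t\Big\|_0^2\le4\|\nabla X\|_0^2\lesssim1 .$$

Fix $s\in\{2,\dots,r-1\}$ whose summand is $\lesssim\varepsilon^4$. By Lemma 5.1 again,

$$\|A_{t_k}(X)-A_{t_j}(X)\|_*+\|\vartheta_{t_k}(\nabla X)\|_0\lesssim\varepsilon^2\qquad\forall j,k\in\mathcal B_s. \tag{14}$$

*Step 3: a comparison function.* Let

$$Y=\min\{X_{s-1}^+,X_{s+1}^+\}-\min\{X_{s-1}^-,X_{s+1}^-\}.$$

From $\min\{v,v'\}=v-(v-v')^+$ and (13) we get $\|Y-X\|\lesssim\varepsilon^2$. Let $k\in\mathcal B_s$. Since $-X_{s-1}^-\le Y\le X_{s-1}^+$, Lemma 5.2 and Jensen's inequality yield

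$$\begin{aligned}\psi_{t_k}^\uparrow(Y)&\le\psi_{t_k}^\uparrow(X_{s-1}^+)+\psi_{t_k}^\uparrow(-X_{s-1}^-)\\&\le\operatorname*{avg}_{j\in\mathcal B_{s-1}}\psi_{t_k}^\uparrow(x_j)\le\operatorname*{avg}_{j\in\mathcal B_{s-1}}\psi_{t_j}^\uparrow(x_j)\le\psi_{t_k}^\uparrow(x_k)+\varepsilon^2 .\end{aligned}$$

The same argument with $\mathcal B_{s+1}$ applies to $\psi^\downarrow$. By (10), $\langle\mu_k,Y-x_k\rangle\le2\varepsilon^2$, and therefore $\langle\mu_k,X-x_k\rangle\le K\varepsilon^2$. Strong monotonicity gives

$$c\|x_k-X\|^2\le\langle e_k-A_{t_k}(X),\,x_k-X\rangle+K\varepsilon^2 .$$

By Step 1 and (14), we may replace $e_k-A_{t_k}(X)$ by one bounded functional independent of $k\in\mathcal B_s$, at a cost $\lesssim\varepsilon^2$. Averaging and using (13), we find

$$\operatorname*{avg}_{k\in\mathcal B_s}\|x_k-X\|^2\lesssim\varepsilon^2 .$$

At least half of the indices in $\mathcal B_s$ thus satisfy $\|x_k-X\|\lesssim\varepsilon$. Choose three of them. This bounds the first two terms in (12). The third is bounded by (10), (14), and Step 1, and the fourth by (14) and Lemma 5.1. □

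### 5.3. The Remainder Estimate

**Proposition 5.2.** *The indices of Proposition 5.1 satisfy $\|x_k-G(u_k)e_k\|\lesssim\delta:=\varepsilon^{\alpha/8}$.*

*Proof.* Write $x=x_k$, $\mu=\mu_k$, $\tilde x=x_j$, $\tilde\mu=\mu_j$, $D=D(u_k)$, and $\tau=t_k/t_j\le\varepsilon$. Note also that $t_j\le\varepsilon$. Define

$$Q=\varepsilon^{-1/2}\big(|x-\tilde x|+|x-x_l|\big),\qquad x'=\operatorname{sign}(x)\min\{|x|,\,2(|x|-Q)^+\}.$$

Then $\|Q\|\lesssim\varepsilon^{1/2}$. We have $x'=0$ where $|x|\le Q$, and $x'=x$ where $|x|\ge2Q$. Put

$$\beta_i=\mu_ix_i+\tilde\mu_i\tilde x_i\ge0,\qquad s_i=\begin{cases}\beta_i&\text{if }|x_i|\le2Q_i,\\ \varepsilon\beta_i&\text{otherwise.}\end{cases}$$

In the first case $|\tilde x_i|\le3Q_i$. Applying Lemma 5.3 to $x$ and $\tilde x$ with $\sigma=\varepsilon^{1/4}$, and using (11), gives

$$\sum_T\frac{Q_T}{Q_T+x_T}\|\nabla x\|_{L^2(T)}^2+\sum_is_i\lesssim\delta^2. \tag{15}$$

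*Step 1: $x'\in V(u_k)$ and $\|x-x'\|\lesssim\delta$.* If $u_{k,i}=1$, then $x_i\ge0$, and $u_{j,i}\le1$ gives $\tilde x_i\le\tau x_i$. Hence $Q_i\ge x_i$ and $x_i'=0$. The case $u_{k,i}=-1$ is symmetric.

The difference $x-x'$ is a Lipschitz function of $(x,Q)$, with $|x-x'|\le Q$. On elements with $x_T\le4Q_T$ we use $|\nabla(x-x')|\lesssim|\nabla x|+|\nabla Q|$. On any other element, either $x-x'$ vanishes or some vertex has $|x_i|\le2Q_T\le x_T/2$. In the latter case,

$$\operatorname{osc}_T(x-x')\le2Q_T\le4(Q_T/x_T)\operatorname{osc}_Tx .$$

The norm bound now follows from (15).

*Step 2: reduction to a residual.* On $V(u_k)$ use the norm $\|p\|_+^2=\|p\|^2+\langle Dp,p\rangle$, and let $\rho'=Dx'-\mu$. We will prove

$$|\langle\rho',p\rangle|\lesssim\delta\|p\|_+\qquad\forall p\in V(u_k). \tag{16}$$

This suffices. Indeed, for $p=G(u_k)e_k-x'$ and $A=\partial^2J_0(u_k)$, (4) and (10) give

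$$c\|p\|_+^2\le\langle A_{t_k}(x)-Ax,p\rangle+\langle A(x-x'),p\rangle-\langle\rho',p\rangle .$$

The right side is $\lesssim\delta\|p\|_+$ by (12), Step 1, and (16).

Let $\Delta=|u_k-u^*|+|u_j-u^*|$. Choose a fixed Lipschitz partition of unity $\chi_\infty,\chi_0,\chi_+,\chi_-$ in the variables $(u^*,u_j,u_k)$, with supports as follows:

- $\chi_\infty$ is supported in $\{\Delta\ge\frac1{16}\}$;
- $\chi_0$ is supported in $\{\Delta\le\frac18,\ |u^*|\le\frac12\}$;
- $\chi_\pm$ is supported in $\{\Delta\le\frac18,\ \pm u^*\ge\frac14\}$.

By Lemma 5.4, multiplication by each of these functions is bounded on $(V(u_k),\|\cdot\|_+)$. So is taking positive and negative parts. We estimate the resulting pieces $v$ of $p$ separately.

*Step 3: $v=\chi_\infty p$.* Let $\mathcal N=\{i:\Delta_i\ge\frac1{16}\}$. For $i\in\mathcal N$ we have $\max\{|x_i|,|\tilde x_i|\}\ge1/(32t_j)$, whereas $|x_{l,i}|\le2/t_l\le2\varepsilon/t_j$. Hence

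$$Q_i\ge\frac{\varepsilon^{-1/2}}{64t_j}\ge\frac4{t_j}.$$

At every node, $|x|\le|\tilde x|+\varepsilon^{1/2}Q\le2/t_j+Q/2$. Thus $x'=0$ on $\mathcal N$, and $x_T\le Q_T$ on each element with a vertex in $\mathcal N$. By (10) and (15),

$$|\langle\rho',v\rangle|=|\langle A_{t_k}(x)-e_k,v\rangle|\lesssim\delta\|v\|+\|v\|_0 .$$

Finally, $\sum_{\mathcal N}\omega_i\lesssim\|\Delta\|_0^2\lesssim\varepsilon^2$. Hölder's inequality gives $\|v\|_0\lesssim\varepsilon^{1/2}\|p\|_{L^4}\lesssim\delta\|p\|$.

*Step 4: $v=\chi_0p$.* At nodes with $v_i\neq0$, both $u^*_i$ and $u_{k,i}$ lie in $[-\frac34,\frac34]$. By (A2), $|\rho_i'|\lesssim\omega_i(t_kx_i^2+|x_i-x_i'|)$ there. Therefore

$$|\langle\rho',v\rangle|\lesssim\big(\varepsilon\|x\|_{L^4}^2+\|x-x'\|_0\big)\|v\|_0\lesssim\delta\|p\| .$$

*Step 5: $v=(\chi_+p)^\pm$.* Fix a node with $v_i>0$ and drop its index. Then $u^*,u_j\in[0,1]$ and $u_k\in[0,1)$. We claim that

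$$\rho'\ge-2\sqrt{Ds},\qquad (1-\tau)\rho'\le\tilde\mu-\mu+4\sqrt{Ds}. \tag{17}$$

Since $\Phi'$ is convex on $[0,1)$, the graph of $\partial\Phi$ over $[0,1]$ lies above its tangent at $u_k$. This includes a possible vertical part at $1$. Evaluating at $u^*$ and $u_j$ gives

$$\rho:=Dx-\mu\ge0,\qquad \tilde\mu\ge D\tilde x-\tau\rho. \tag{18}$$

Suppose first that $|x|>Q$, so that $|x-\tilde x|\le\varepsilon^{1/2}|x|$. If $x<0$, then (18) gives $Dx^2\le\mu x$. If $x>0$, then $\mu\ge0$, $\tilde x\ge x/2$, and $\tilde\mu\ge D(\tilde x-\tau x)\ge Dx/2$. In both cases $Dx^2\le4\beta$. By the definition of $s$,

$$|\rho'-\rho|=D|x-x'|\le2\sqrt{Ds},\qquad D|x-\tilde x|\le2\sqrt{Ds}.$$

Since (18) implies $0\le(1-\tau)\rho\le\tilde\mu-\mu+D(x-\tilde x)$, this proves (17).

Suppose next that $|x|\le Q$. Then $\rho'=-\mu$ and $s=\beta$. If $\mu>0$, then $\mu^2\le D\mu x$ by (18). So always $\mu\le\sqrt{Ds}$, which gives the first inequality in (17). The second one reads $\tau\mu-\tilde\mu\le4\sqrt{Ds}$. There are two cases.

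- If $x\le0$, then $\mu\le Dx\le0$, and (18) yields $\tau\mu-\tilde\mu\le\min\{-\tilde\mu,-D\tilde x\}\le\sqrt{Ds}$.
- If $x>0$, it remains to bound $-\tilde\mu$ when $\tilde\mu<0$. Then $u_j\le u^*<u_k<1$. Monotonicity of $\Phi''$ gives $-\tilde\mu\le-D\tilde x$, and hence $-\tilde\mu\le\sqrt{Ds}$.

This proves (17). Multiply by $v_i\ge0$ and sum over the nodes. With (12) and (15), we obtain

$$|\langle\rho',v\rangle|\lesssim\|\tilde\mu-\mu\|_*\|v\|+\Big(\sum_is_i\Big)^{1/2}\langle Dv,v\rangle^{1/2}\lesssim\delta\|p\|_+ .$$

The pieces $(\chi_-p)^\pm$ are treated by reversing all signs. Thus (16) holds. □

**Theorem 5.1.** *Assume (A1), (A2), and $\|y^*\|_{0,*}\le R$. There are $K,\kappa>0$, depending only on $\Omega$, $L$, and $R$, such that every sequence (9) and every $q\in(0,1)$ satisfy*

$$\#\big\{k:\ \|u_k-u^*-t_kG(u_k)e_k\|>q\,t_k\big\}\le\exp(Kq^{-\kappa}).$$

*Proof.* Choose $\varepsilon=cq^{8/\alpha}\le2^{-16}$ with $c$ so small that the bound in Proposition 5.2 is at most $q$. The indices being counted again form a sequence of type (9). If there were at least $\exp(K\varepsilon^{-9})$ of them, Propositions 5.1 and 5.2 would give a contradiction. So we may take $\kappa=72/\alpha$. □

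The theorem bounds the number of bad scales. No uniform bound on their location is possible.

**Example 5.1.** Let $\Phi=\Phi_0$ and $b(v,v)=\|v\|_0^2$, and write $\omega=(\omega_i)$. For $s\ge0$, $F^{-1}(s\omega)$ is the constant $\min\{s,1\}$. Take $y^*=(1-t)\omega$ and $y=\omega$ with $0<t<1$. All nodes of $F^{-1}(y)$ are active, so $G(F^{-1}(y))=0$. The linearization error is therefore $t|\Omega|^{1/2}=\|y-y^*\|_{0,*}$, however small $t$ is.

## 6. Nonsmooth Schur–Newton Methods

### 6.1. Uniform Superlinear Convergence

**Theorem 6.1.** *Assume (A1)–(A4). Let $w^\nu$ satisfy (7) and (8), and set $u^\nu=u(w^\nu)$. There are $K,\kappa,c>0$, depending only on $\Omega$, $L$, and $c_S$, with the following properties.*

*(i) For each $q\in(0,1)$, the inequality*

$$\|w^{\nu+1}-w^*\|_M\le(q+K\eta_\nu)\,\|w^\nu-w^*\|_M$$

*holds for all $\nu$ with at most $\exp(Kq^{-\kappa})$ exceptions. In particular, convergence is Q-superlinear if $\eta_\nu\to0$.*

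*(ii) If $\eta_\nu\le1/\ln(\nu+8)$ for all $\nu$, then*

$$\|u^\nu-u^*\|+\|w^\nu-w^*\|_M\le K(\ln\nu)^{-c\nu}\qquad\forall\nu\ge3 .$$

*Proof.* We only need to consider indices with $w^\nu\ne w^*$. Fix $\lambda\approx1$ with $\|B^Tw\|_{0,*}\le\lambda\|w\|_M$ for all $w$, and put

$$y^*=f-B^Tw^*,\qquad t_\nu=\lambda\|w^\nu-w^*\|_M,\qquad e_\nu=-t_\nu^{-1}B^T(w^\nu-w^*).$$

Then $u^\nu=F^{-1}(y^*+t_\nu e_\nu)$ and $\|e_\nu\|_{0,*}\le1$. Proposition 3.1 gives $\|y^*\|_{0,*}\lesssim1$ and $t_\nu^2\approx E_\nu\lesssim1$.

By Theorem 4.1 and (5), there is an integer $\nu_0\lesssim1$ such that $t_{\nu+\nu_0}\le t_\nu/2$ for all $\nu$, and such that $t_\nu\le1$ and $w^\nu$ is balanced for $\nu\ge\nu_0$. For these indices, $S_\nu=S(w^\nu)\ge cM$. Let $q'\in(0,1)$ and apply Theorem 5.1 to each residue class modulo $\nu_0$. Apart from at most $\nu_0(1+\exp(Kq'^{-\kappa}))$ indices, we have $\nu\ge\nu_0$ and

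$$\|u^\nu-u^*-t_\nu G(u^\nu)e_\nu\|\le q't_\nu .$$

Since $H(w^*)=0$, the exact Newton step satisfies

$$w^\nu-S_\nu^{-1}H(w^\nu)-w^*=S_\nu^{-1}B\big(u^\nu-u^*-t_\nu G(u^\nu)e_\nu\big).$$

With (5) and (7), this gives $\|w^\nu+d^\nu-w^*\|_M\lesssim(q'+\eta_\nu)t_\nu$ at every nonexceptional index. Proposition 3.1, (8), and (5) imply

$$\|w^{\nu+1}-w^*\|_M^2\lesssim E_{\nu+1}\le h(w^\nu+d^\nu)-h(w^*)\lesssim(q'+\eta_\nu)^2t_\nu^2 .$$

Choosing $q'$ as a small fixed multiple of $q$ proves (i).

For (ii), let $\nu$ exceed a sufficiently large constant, and define $q$ by $\exp(Kq^{-\kappa})=\nu/4$. At least $\nu/5$ indices $j\in[\nu/2,\nu)$ are not exceptional in (i). Each of them satisfies

$$E_{j+1}\le K(q+\eta_j)^2E_j\le(\ln\nu)^{-c}E_j .$$

No step increases $E_j$, so $E_\nu\le(\ln\nu)^{-c\nu/5}E_0$. Proposition 3.1 and (3) give the stated bound. The boundedly many remaining values of $\nu$ are covered by enlarging $K$. □

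**Corollary 6.1.** *Consider the Cahn–Hilliard problem (A3)(b) with $\Phi=\Phi_\theta$, under the assumptions of Theorem 6.1(ii). An $H^1$ error of at most $e^{-\ell}$ is reached after $O(\ell/\ln\ln\ell)$ iterations as $\ell\to\infty$. The bound is uniform over all admissible meshes and data, and over $0\le\theta\le L/8$.*

*Proof.* By Theorem 6.1(ii), it suffices that $c\nu\ln\ln\nu\ge\ell+\ln K$. □

### 6.2. Computational Aspects

Theorem 6.1 counts outer iterations. As in the convergence analysis of [5], $F^{-1}$ is evaluated exactly, and the cost of the inner solvers is not estimated. The relative accuracy of the linear solves need only improve like $1/\ln\nu$.

Two devices from [5] are not covered in full. Truncation of large entries of $D(u)$ is admissible only if the resulting direction still satisfies (7). The adaptive rule that skips the line search is admissible only if the accepted steps satisfy (8).

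The time step and the interface width enter through $L$, so the bounds are not claimed to be uniform in these parameters. We also do not claim that the rate $(\ln\nu)^{-c\nu}$ is optimal. Its logarithm comes from the exponential count in Proposition 5.1.
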